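\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mm}{\mathfrak{m}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Informative control in branching processes:\\ exact limits of Bayesian estimation via disparities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of controlled branching processes assumes that the number of progenitors in a generation is independent of their offspring. This paper removes that assumption, keeps the offspring and control laws, and determines what can still be learnt from the offspring frequencies of each generation. The offspring law belongs to a smooth one-parameter family with exponential tails. The control laws have mean $N$, standard deviation $\sigma\sim sN^\beta$ with $0<\beta<1$, a continuous limiting shape and bounded standardized moments; binomial and Poisson controls qualify. We show that the worst dependence shifts a standardized sum over one generation by $(w+o(1))\sqrt\sigma$. The constant $w$ solves a transport problem for Brownian motion, and its largest value, $1.471\ldots$, is attained by Chernoff's distribution. Every smaller shift can be concealed: the frequencies are then distributed, up to an error smaller than any given power of $N$, as under an independent control and a different offspring law. This produces a phase transition. Suppose that the control is binomial or Poisson and that generation $n$ has about $\nu n^a$ progenitors. If $a>2$, disparity posteriors remain efficient under any dependence. If $a<2$, the minimax error over all estimators has order $n^{-3a/4}$; we find its exact constant and a disparity posterior that attains it.
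\end{abstract}

\section{Introduction}

Branching processes describe populations whose members reproduce independently, and they are standard tools in cell kinetics, ecology and epidemiology. In a controlled branching process (CBP), a control decides how many individuals reproduce in each generation, which makes room for migration, harvesting and regulation. From the introduction of random controls in \cite{Yanev} to the monograph \cite{GPY} and current work such as \cite{GMPV26}, the control is taken to be independent of the offspring variables.

Robust inference for these processes has been built on the disparity methods of \cite{Beran} and \cite{Lindsay}. The frequentist theory is in \cite{SV} and \cite{GMP}. Following \cite{HV}, Gonz\'alez, Minuesa, del Puerto and Vidyashankar \cite{GMPV} introduced disparity posteriors for the CBP, and proved that in the supercritical case they are efficient and resist outliers. An attraction of their method is that the control laws need not be specified. This freedom comes from independence, which makes the control drop out of the likelihood. Independence is doubtful whenever the number of progenitors is settled in the light of how they reproduce, for instance when a cohort is examined in a fixed order and the cut-off is chosen afterwards. We call such a control \emph{informative}. It is natural to ask whether the method is also robust in this direction and, where it is not, whether any method can be.

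A single sum with a dependent number of terms is well understood. It obeys the central limit theorem of \cite{Anscombe}, with rates given in \cite{LR}, and moment inequalities at arbitrary random times go back to \cite{BJY}. These results do not settle the question. Over many generations, biases add up while sampling errors partly cancel, so a bias that is negligible in each generation can dominate. Moreover, a bound for one estimator does not exclude that another detects the dependence and corrects for it.

The present paper answers the question for smooth one-parameter offspring families with exponential tails, and for a class of control laws that includes the binomial and Poisson ones. The data are those of \cite{GMPV}, namely the offspring frequencies in each generation. We first find the largest bias that one generation can carry (Theorem \ref{t:wald}). The central result, Theorem \ref{t:hide}, shows that every smaller bias can be made almost undetectable in the whole law of the frequencies. For binomial and Poisson controls there are three consequences.
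\begin{itemize}
\item Under supercritical growth, or power growth faster than quadratic, the Bernstein--von Mises theorem and efficiency hold without any independence assumption.
\item Under power growth slower than quadratic, no estimator keeps the classical rate. We obtain the exact minimax error, and a disparity posterior based on the latest generations attains it. For a critical process with immigration, the rate falls from $n^{-1}$ to $n^{-3/4}$.
\item At quadratic growth, for control laws that do not depend on the population size, we obtain the exact minimax error probability.
\end{itemize}

The rest of the paper is arranged as follows. Section \ref{s:model} gives the model and the hypotheses. Section \ref{s:est} defines the estimators and bounds the bias of one generation. Section \ref{s:asy} treats asymptotic properties, and Section \ref{s:rob} the limits of robustness. Examples are in Section \ref{s:ex} and closing comments in Section \ref{s:con}. All proofs are collected in the Supplementary material.

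\section{The probability model}\label{s:model}

Fix $Z_0\in\N$ and a family $\{\Pi_{j,k}:j,k\in\N_0\}$ of laws on $\N_0$, the \emph{control laws}. Let
\[
Z_{j+1}=\sum_{i=1}^{\phi_j}X_{ji},\qquad j\in\N_0 .
\]
We are given a filtration $(\F_j)$ such that the row $X_j=(X_{ji})_{i\ge1}$ and the control $\phi_j$ are $\F_{j+1}$-measurable. The row is independent of $\F_j$, and its entries are independent with the offspring law $p$. The conditional law of $\phi_j$ given $\F_j$ is $\Pi_{j,Z_j}$. Nothing is assumed about the joint law of $\phi_j$ and $X_j$, and any such process is said to have an \emph{informative control}.

The control is \emph{independent} if $\phi_j$ and $X_j$ are independent given $\F_j$. This special case is the classical CBP, in which $\Pi_{j,k}$ usually does not depend on $j$. We call the population \emph{regulated} if $\Pi_{j,k}$ does not depend on $k$. The mean and standard deviation of $\Pi_{j,Z_j}$ are denoted by $N_j$ and $\sigma_j$, and they are $\F_j$-measurable. As in \cite{GMPV}, the sample is
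\[
\mathcal Z_n^*=\{Z_j(x):j<n,\ x\in\N_0\},\qquad Z_j(x)=\#\{i\le\phi_j:X_{ji}=x\}.
\]
It determines $\phi_j$ and $Z_{j+1}$ for $j<n$. It does not record the order within a generation.

Throughout, $C$ denotes a constant that may change from line to line.

\begin{enumerate}
\item[(H1)] There are $\beta\in(0,1)$, $s>0$ and a continuous distribution function $F$ with the following properties. Let $L$ have one of the control laws, with mean $N$ and standard deviation $\sigma$.
\begin{enumerate}
\item[(a)] $\sigma\le C(1+N)^\beta$, and $E|L-N|^q\le C_q(1+\sigma)^q$ for every $q\ge1$.
\item[(b)] As $N\to\infty$, uniformly over the control laws, $\sigma/N^\beta\to s$ and $(L-N)/\sigma$ converges in law to $F$.
\end{enumerate}
\item[(H2)] The offspring law belongs to an identifiable family $\{p_t:t\in\Theta\}$ with a common support, where $\Theta$ is a compact interval. On the support, $t\mapsto p_t(x)$ is continuously differentiable. With $u_t=\partial_t\log p_t$, and for some $c_0>0$,
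\[
p_t(x)\le Ce^{-c_0x},\qquad |u_t(x)|\le C(1+x),\qquad I(t)=\sum_xp_t(x)u_t(x)^2>0 .
\]
\end{enumerate}
Poisson controls, and binomial controls with a fixed success probability, satisfy (H1) with $\beta=1/2$ and $F$ equal to the standard normal distribution function $\Phi$. Geometric, Poisson and binomial offspring laws satisfy (H2) on compact subsets of their open parameter ranges. We fix an interior point $\theta$ of $\Theta$ and write $I=I(\theta)$. We write $P^{\rm ind}_\theta$ for the law of the process with offspring law $p_\theta$ and independent control.

Let $B$ be a two-sided standard Brownian motion with $B(0)=0$. The constant that governs our results is
\[
w=w(F)=\sup E[B(T)],
\]
where the supremum is over all couplings of $B$ with a random variable $T$ of law $F$.

\section{Bayesian estimators and the bias of one generation}\label{s:est}

A disparity is a function $D(q,t)=\sum_xp_t(x)\,G\big(q(x)/p_t(x)-1\big)$ of a law $q$ and a parameter $t$. Its residual adjustment function is $A(y)=(1+y)G'(y)-G(y)$, with $A(-1)=-G(-1)$.
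\begin{enumerate}
\item[(H3)] $G$ is strictly convex and continuous on $[-1,\infty)$, and twice continuously differentiable on $(-1,\infty)$. Moreover $G(0)=G'(0)=0$, $G''(0)=1$ and $|A(y)|\le C|y|$. The prior density $\pi$ is continuous and positive on $\Theta$.
\end{enumerate}
This covers the Hellinger distance, the negative exponential disparity and the Kullback--Leibler divergence.

Given deterministic weights $\omega_j\in[0,1]$, $j<n$, which may depend on $n$, put
\[
\Delta_n=\sum_{j<n}\omega_j\phi_j,\qquad \hat p_n(x)=\frac1{\Delta_n}\sum_{j<n}\omega_jZ_j(x),\qquad
\pi_D^n(t)\propto e^{-\Delta_nD(\hat p_n,t)}\pi(t).
\]
With unit weights, $\pi^n_D$ is the $D$-posterior of \cite{GMPV}. We keep their names EDAP for its mean and MDAP for any of its modes.

Both estimators are approximately linear in the frequencies. We therefore begin with a sum over one generation. Let $X_1,X_2,\dots$ be independent and identically distributed, let $Ef(X_1)=0$, and put $S_l=\sum_{i\le l}f(X_i)$. We write $\|f\|_q$ for the $L^q$ norm of $f(X_1)$. Let $v=0.26355\ldots$ be the variance of \emph{Chernoff's distribution}, the law of the maximizer of $B(t)-t^2$ (see \cite{Chernoff,GW}).

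\begin{thm}\label{t:wald}
Assume (H1). Let $L$ range over all random variables, coupled in any way with $(X_i)$, that have a given control law with mean $N$ and standard deviation $\sigma$.
\begin{enumerate}
\item[(i)] For $q\ge2$, \ $\|S_L-S_{\lfloor N\rfloor}\|_q\le C_q\|f\|_{2q}(1+\sigma)^{1/2}$.
\item[(ii)] As $N\to\infty$, \ $\sup_LE[S_L]=(w+o(1))\sqrt\sigma$. This holds uniformly when $\|f\|_2=1$ and $\|f\|_4$ is bounded.
\item[(iii)] $0<w(F)\le4v^{3/4}=1.471\ldots$, with equality on the right when $F$ is Chernoff's distribution scaled to have variance one.
\end{enumerate}
\end{thm}

\begin{remark}
If $L$ is independent of the summands, or is a stopping time, then $E[S_L]=0$ by Wald's identity. The bias comes from looking ahead. By (ii), its worst value depends on $f$ only through the standard deviation $\|f\|_2$. Bounding an influence function thus gives no protection, and the efficient influence function has the least bias as well as the least variance. The same alignment holds in the Hellinger neighbourhoods of \cite{Beran}.
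\end{remark}

\section{Asymptotic properties}\label{s:asy}

Consider a sequence of processes indexed by $n$. The $n$-th has parameter $\theta_n\to\theta$ and an arbitrary informative control, so the conclusions below are uniform over controls. Let $K\ge1$, and let $d_n\to\infty$ and $e_n$ be deterministic, with $\sum_j\omega_j=o(e_n)$ and $e_n=o(d_n)$. Define
\[
\mathcal G_n=\Big\{d_n\le\sum_{j<n}\omega_jN_j\le Kd_n,\ \ \sum_{j<n}\omega_j\sqrt{\sigma_j}\le e_n\Big\},\qquad r_n=\frac{e_n}{d_n}+\frac1{\sqrt{d_n}},
\]
\[
M_n=\sum_{j<n}\omega_j\sum_{i\le N_j}u_{\theta_n}(X_{ji}).
\]
The sum $M_n$ is the score of a sample of predictable size, and it carries no bias. A statement holds ``on $\mathcal G_n$'' if it holds for the random variables multiplied by the indicator of $\mathcal G_n$.

\begin{thm}\label{t:exp}
Assume (H1)--(H3), and let $\tilde\theta_n$ be the EDAP or the MDAP estimator. On $\mathcal G_n$, the following hold.
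\begin{enumerate}
\item[(i)] $\Delta_n/\sum_j\omega_jN_j-1=o_P(1)$, $M_n=O_P(\sqrt{d_n})$, and
\[
\Big|\tilde\theta_n-\theta_n-\frac{M_n}{I\Delta_n}\Big|\le\frac w{\sqrt I}\,\frac{e_n}{d_n}+o_P(r_n).
\]
\item[(ii)] If $e_n/\sqrt{d_n}\to\infty$, then for each $\eta>0$ the $D$-posterior mass of $\{|t-\tilde\theta_n|>\eta r_n\}$ is $o_P(1)$.
\item[(iii)] If $e_n=O(\sqrt{d_n})$, then the $D$-posterior law of $\Delta_n^{1/2}(t-\tilde\theta_n)$ is at total variation distance $o_P(1)$ from the normal law with mean $0$ and variance $1/I$.
\end{enumerate}
\end{thm}

For a fixed process this gives a sufficient condition for the classical limit theory.

\begin{cor}\label{c:bvm}
Assume (H1)--(H3), take unit weights, and consider a process with parameter $\theta$ and any informative control. Let $d_n\to\infty$ be deterministic. Let $\mathcal S$ be an event of positive probability on which, almost surely, $d_n^{-1}\sum_{j<n}N_j$ has a positive finite limit and
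\begin{equation}\label{e:cond}
\sum_{j<n}(1+\sigma_j)^{1/2}=o(\sqrt{d_n}).
\end{equation}
Then, under $P(\cdot\mid\mathcal S)$, conclusion (iii) of Theorem \ref{t:exp} holds and $\Delta_n^{1/2}(\tilde\theta_n-\theta)$ converges in law to the normal law with mean $0$ and variance $1/I$.
\end{cor}

Condition \eqref{e:cond} holds under geometric growth. If $N_j\sim\nu j^a$, it holds exactly when $a(1-\beta)>1$. The next section shows that this threshold belongs to the problem and not to the estimators.

\section{Robustness properties}\label{s:rob}

For a sequence $(X_i)$ with values in a countable set, let $H_l$ be the vector of frequencies of $X_1,\dots,X_l$.

\begin{thm}\label{t:hide}
Assume (H1). For every $b>0$ there is $q<\infty$ such that, for all $\eta>0$ and $M<\infty$, the following holds once $N$ is large enough. Let $\Pi$ be a control law with mean $N$ and standard deviation $\sigma$. Let $p$ and $p'=(1+\delta h)p$ be laws on a countable set, where
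\[
E_ph=0,\qquad E_ph^2=1,\qquad E_p|h|^q\le M,\qquad 0\le\delta\le(w-\eta)\frac{\sqrt\sigma}N .
\]
Then a sequence of independent variables with law $p$ can be coupled with a variable $L$ of law $\Pi$ so that
\[
d_{\rm TV}\big(H_L,\,H'_{L'}\big)\le N^{-b}.
\]
Here $H'$ denotes the frequencies of independent variables with law $p'$, and $L'$ has law $\Pi$ and is independent of them.
\end{thm}

The expected sum of $h$ over the sample $H'_{L'}$ is $N\delta$. Thus the condition on $\delta$ is, to first order, the one that Theorem \ref{t:wald} imposes on the mean. Theorem \ref{t:hide} says that there is no other obstruction: variances, higher moments and the dependence on the sample size can all be matched at no first-order cost. Applying it generation by generation gives the following.

\begin{thm}\label{t:ind}
Assume (H1) and (H2). Let $0<\eta<w$ and $0<c<1-\beta$, and let $\nu_n\to\infty$ with $\log n=O(\log\nu_n)$. Put
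\[
\mathcal E_n=\Big\{\max_{j<n}N_j\le\nu_n,\ \ \sum_{j<n}N_j1_{\{N_j<\nu_n^c\}}\le\nu_n^{1+c}\Big\}.
\]
If $|t_n-\theta|\le(w-\eta)\sqrt{s/I}\;\nu_n^{\beta/2-1}$, there are processes with parameter $t_n$ and informative control whose laws $P_n$ satisfy
\[
\sup_{\mathcal A}\big|P_n(\mathcal A\cap\mathcal E_n)-P_\theta^{\rm ind}(\mathcal A\cap\mathcal E_n)\big|\to0 .
\]
The supremum is over all events determined by $\mathcal Z_n^*$.
\end{thm}

We now specialize to power growth. Fix $a,\nu>0$ and a sequence $\eta_j\to0$, and let
\[
\mathcal P_n=\{|N_j-\nu j^a|\le\eta_j(1+j)^a\text{ for all }j<n\},\qquad
\delta_n=w\sqrt{s/I}\;(\nu n^a)^{\beta/2-1}.
\]
The restriction to $\mathcal P_n$ plays the role of non-extinction. It is needed because an informative control can change the growth of the process (Section \ref{s:crit}). We use the criterion of \cite{Huber}. For an estimator $\tilde\theta_n$ based on $\mathcal Z_n^*$ and $x>0$, let
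\[
R_n(\tilde\theta_n,x)=\sup\ \max\big\{P(\tilde\theta_n\ge t+x\delta_n,\ \mathcal P_n),\ P(\tilde\theta_n\le t-x\delta_n,\ \mathcal P_n)\big\}.
\]
The supremum is over $|t-\theta|\le1/\log n$ and over all processes with parameter $t$, the given control laws and an informative control.

\begin{thm}\label{t:minimax}
Assume (H1)--(H3).
\begin{enumerate}
\item[(i)] For every $a>0$, every $x<1$ and every sequence of estimators,
\[
\liminf_nR_n(\tilde\theta_n,x)\ge\tfrac12\liminf_nP^{\rm ind}_\theta(\mathcal P_n).
\]
\item[(ii)] Let $a(1-\beta)<1$. For every $x>1$, the EDAP and MDAP estimators with weights $\omega_j=1_{\{j\ge n-n/\log n\}}$ satisfy $R_n(\tilde\theta_n,x)\to0$. With unit weights, the same holds for $x>(1+a)/(1+a\beta/2)$.
\item[(iii)] Let $a(1-\beta)=1$, and suppose that the population is regulated and that every $\mathcal P_n$ is the sure event. For $x>1$,
\[
\inf_{\tilde\theta_n}R_n(\tilde\theta_n,x)\to\Phi(-\Psi(x)),\qquad
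\Psi(x)^2=w^2s\,\nu^{\beta-1}\int_0^1y^a\big(x-y^{-a(1-\beta/2)}\big)_+^2\,dy .
\]
The EDAP and MDAP estimators with weights $\omega_j=\big(1-x^{-1}(n/j)^{a(1-\beta/2)}\big)_+$ attain this limit.
\end{enumerate}
\end{thm}

\begin{remark}
When $a(1-\beta)<1$ and $\mathcal P_n$ has probability bounded away from zero under $P_\theta^{\rm ind}$, parts (i) and (ii) identify $\delta_n$ as the exact minimax error. It is of larger order than the classical error $n^{-(1+a)/2}$. The lower bounds hold even if the control laws are known, while the estimators in (ii) make no use of them. The weights in (iii) have the form found in \cite{SY} for regression with bounded biases.
\end{remark}

\section{Examples}\label{s:ex}

We assume (H2) and (H3), and write $m$ for the mean of $p_\theta$. All the controls below are Poisson, as in the simulated example of \cite{GMPV}. Hence $\beta=1/2$, $s=1$ and $w=w(\Phi)$.

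\subsection{A supercritical process}
Let $\Pi_{j,k}$ have mean $\lambda k$, with $\lambda m>1$. By Theorem \ref{t:wald}(i), any informative control satisfies $E[(Z_{j+1}-\lambda mZ_j)^2\mid\F_j]\le CZ_j$. So a deviation $|Z_{j+1}-\lambda mZ_j|>Z_j^{3/4}$ has conditional probability at most $CZ_j^{-1/2}$. From a large state $k$, the process grows geometrically until the first deviation. With probability at least $1-Ck^{-1/2}$ there is therefore no deviation at all, and then $Z_j/(\lambda m)^j$ has a positive finite limit. By L\'evy's zero--one law, this limit exists almost surely on $\{Z_j\to\infty\}$. Corollary \ref{c:bvm} applies with $d_n=(\lambda m)^n$, and the posterior of \cite{GMPV} is efficient whatever the dependence.

\subsection{Two critical processes}\label{s:crit}
Let $\lambda m=1$, and first let $\Pi_{j,k}$ have mean $\lambda(k+1)$. Under independence this is a critical branching process with immigration. Then $n^{-2}\sum_{j<n}N_j$ has a positive limit in law \cite{WW}, and the classical error is of order $n^{-1}$. Since $Z_j$ is a submartingale with mean $Z_0+j$, the event $\mathcal E_n$ with $\nu_n=Kn$ has probability close to one for large $K$. By Theorem \ref{t:ind}, parameters at a distance of order $n^{-3/4}$ cannot be told apart on this event. Theorem \ref{t:exp} gives the matching error $O_P(n^{-3/4})$ on $\{\sum_jN_j\ge n^2/K,\ \max_jN_j\le Kn\}$.

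Next let $\Pi_{j,k}$ have mean $\lambda k$. Under independence the process dies out almost surely. By Theorem \ref{t:wald}, an informative control with the same laws gives, from a large state $k$, a next state $Z'$ with $E[Z'-k]\ge ck^{1/4}$ and $E(Z'-k)^4\le Ck^2$, for some $c>0$. The second bound implies $E[(Z'-k)^2/(1+Z')]\le C$, and hence
\[
E\frac1{1+Z'}=\frac1{1+k}-\frac{E[Z'-k]}{(1+k)^2}+\frac1{(1+k)^2}\,E\frac{(Z'-k)^2}{1+Z'}\le\frac1{1+k}
\]
for all $k$ above some $k_0$. By optional stopping, the process started above $k_0$ survives with positive probability.

\subsection{A regulated population}
Let $\Pi_{j,k}$ have mean $\nu j^a$. For $a>2$ the posterior is efficient under every informative control. For $a<2$ the minimax error is asymptotic to $wI^{-1/2}(\nu n^a)^{-3/4}$. For $a=2$ the minimax probability of overestimating, or of underestimating, by $x\delta_n$ with $x>1$ tends to $\Phi(-\Psi(x))$, where
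\[
\Psi(x)^2=\frac{w^2}{3\sqrt\nu}\,\big(x^2-4x+3+2\log x\big).
\]

\section{Concluding remark}\label{s:con}

Under (H1)--(H3), the independence of control and reproduction is dispensable when the population grows fast enough. Under slower power growth it can fail without leaving a trace in the sample, and it then fixes the accuracy that any estimator can reach. Disparity posteriors attain that accuracy once the generations are suitably weighted.

The results have three restrictions. Only the number of progenitors is informative; a control that also selects individuals by their fertility is covered by the lower bounds but not by the upper bounds. The lower bounds concern the sample of frequencies, and they use the fact that it does not record order. Finally, $w(F)$ is evaluated for Chernoff's distribution, but for the normal law we have only its variational definition and the bounds of Theorem \ref{t:wald}(iii).

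\section{Supplementary material}

\subsection{Proof of the bounds for one generation}

\begin{proof}[Proof of Theorem \ref{t:wald}]
(i) Put $\bar\sigma=1+\sigma$. Let $\Omega_i$ be the event that $i\ge0$ is the least integer with $|L-\lfloor N\rfloor|\le2^i\bar\sigma$. By (H1)(a), $P(\Omega_i)\le C2^{-2qi}$. Let $S_i^*$ be the maximum of $|S_l-S_{\lfloor N\rfloor}|$ over $l\ge0$ with $|l-\lfloor N\rfloor|\le2^i\bar\sigma$. The inequalities of Doob and Marcinkiewicz--Zygmund give $\|S_i^*\|_{2q}\le C\|f\|_{2q}(2^i\bar\sigma)^{1/2}$. By H\"older's inequality,
\[
\|S_L-S_{\lfloor N\rfloor}\|_q\le\sum_i\|S_i^*\|_{2q}P(\Omega_i)^{1/(2q)}\le C\|f\|_{2q}\bar\sigma^{1/2}\sum_i2^{-i/2}.
\]
By (H1), $F$ has mean zero, variance one and moments of all orders. The same argument therefore gives
\begin{equation}\label{e:BT}
E[B(T)^2]\le C\quad\text{for every coupling of $B$ with $T\sim F$.}
\end{equation}

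(ii) Take any sequence of control laws with $N\to\infty$, and of functions $f$ as in the statement. Put
\[
B_N(t)=\sigma^{-1/2}\big(S_{\lfloor N+\sigma t\rfloor}-S_{\lfloor N\rfloor}\big),\qquad T_N=(L-N)/\sigma .
\]
Since $\sigma\to\infty$ and $\sigma=o(N)$, Donsker's theorem shows that $B_N$ converges in law to $B$, locally uniformly. We have $E[S_L]=\sqrt\sigma\,E[B_N(T_N)]$, and $B_N(T_N)$ is bounded in $L^2$ by (i). The pairs $(B_N,T_N)$ are tight, and each limit point is a coupling of $B$ with $F$. Hence $\limsup E[B_N(T_N)]\le w$.

Conversely, take any coupling $(B,T)$. By Skorokhod's theorem, realize the sequences $(X_i)$ so that $B_N\to B$ almost surely. Let $T_N$ be the quantile of its own law at the uniform variable $F(T)$. Then $T_N\to T$ almost surely, so $E[B_N(T_N)]\to E[B(T)]$.

(iii) Let $F_+$ and $F_-$ be $F$ conditioned to lie above and below a median. The variable $Y=\int B\,dF_+-\int B\,dF_-$ is centred normal, with variance $\int(F_+-F_-)^2dt>0$. Given $B$, draw $T$ from $F_+$ if $Y>0$ and from $F_-$ otherwise. Then $T\sim F$ and $E[B(T)]=E|Y|/2>0$.

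For the upper bound we use the identity $E\max_t(B(t)-t^2)=3v$, proved in \cite{Groeneboom} (see also \cite{Janson}). By Brownian scaling, for $\gamma>0$ the maximum of $B(t)-\gamma t^2$ has mean $3v\gamma^{-1/3}$. Its maximizer has Chernoff's distribution scaled to variance $v\gamma^{-4/3}$. Since $ET^2=1$,
\[
E[B(T)]=E[B(T)-\gamma T^2]+\gamma\le3v\gamma^{-1/3}+\gamma .
\]
For $\gamma=v^{3/4}$ the right side is $4v^{3/4}$. For this $\gamma$ the maximizer has variance one and gives equality.
\end{proof}

\subsection{Proof of the asymptotic properties}

\begin{proof}[Proof of Theorem \ref{t:exp}]
Let $J_j$ be the indicator that $\sum_{i\le j}\omega_iN_i\le Kd_n$ and $\sum_{i\le j}\omega_i\sqrt{\sigma_i}\le e_n$. It is $\F_j$-measurable, and it equals one on $\mathcal G_n$. Put $\bar\omega_j=\omega_jJ_j$ and $\bar\omega=\sum_j\omega_j$, so that $\bar\omega=o(d_n)$.

\emph{Step 1: the frequencies.} By (H1)(a) and H\"older's inequality,
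\[
\sum_j\bar\omega_j^2\sigma_j^2\le C(d_n+d_n^{2\beta})=o(d_n^2),\qquad
\sum_j\bar\omega_j(1+\sigma_j)\le C(\bar\omega+\bar\omega^{1-\beta}d_n^\beta)=o(d_n).
\]
The first bound controls the variance of the martingale $\sum_j\bar\omega_j(\phi_j-N_j)$, and proves the claim about $\Delta_n$.

Let $f$ be centred under $p_{\theta_n}$. Write $S_{j,l}=\sum_{i\le l}f(X_{ji})$ and $\xi_j=S_{j,\phi_j}-S_{j,\lfloor N_j\rfloor}$. Then
\begin{equation}\label{e:dec}
\sum_j\bar\omega_jS_{j,\phi_j}=\sum_j\bar\omega_jS_{j,\lfloor N_j\rfloor}+\sum_j\bar\omega_jE[\xi_j\mid\F_j]+\sum_j\bar\omega_j\big(\xi_j-E[\xi_j\mid\F_j]\big).
\end{equation}
The first sum on the right is a martingale with variance at most $Kd_n\|f\|_2^2$. Apply Theorem \ref{t:wald}(i) conditionally on $\F_j$. It shows that the second sum is at most $C\|f\|_4e_n$ in modulus, and that the third has variance $\|f\|_4^2\,o(d_n)$.

Take $f=1_{\{x\}}-p_{\theta_n}(x)$, for which $\|f\|_4\le Ce^{-c_0x/4}$. Summing over $x$ gives, on $\mathcal G_n$,
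\begin{equation}\label{e:freq}
\|\hat p_n-p_{\theta_n}\|_*=O_P(r_n),\qquad\text{where }\|g\|_*=\sum_x(1+x)^2|g(x)|.
\end{equation}
Now take $f=u_{\theta_n}$. Parts (i) and (ii) of Theorem \ref{t:wald}, applied to $\pm f$, give for each $\eta>0$ and large $n$
\[
|E[\xi_j\mid\F_j]|\le(w\sqrt I+\eta)\sqrt{\sigma_j}+C_\eta .
\]
As $\bar\omega=o(e_n)$, the second sum in \eqref{e:dec} is at most $(w\sqrt I+o(1))e_n$ in modulus. On $\mathcal G_n$ the first sum is $M_n$. So the inequality in (i) holds with $\tilde\theta_n$ replaced by
\[
z_n=\theta_n+I^{-1}\sum_x\hat p_n(x)u_{\theta_n}(x).
\]

\emph{Step 2: the disparity.} For a law $q$ with $\|q\|_*<\infty$, differentiation term by term gives
\[
\partial_tD(q,t)=-\sum_xA\big(q(x)/p_t(x)-1\big)\,p_t(x)u_t(x).
\]
The terms are dominated by $C(1+x)(q(x)+e^{-c_0x})$. Write $A(y)=y(1+\epsilon(y))$, where $\epsilon$ is bounded and $\epsilon(y)\to0$ as $y\to0$. Then
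\[
\partial_tD(q,t)=-\sum_x(q-p_t)u_t-\sum_x(q-p_t)\,\epsilon(q/p_t-1)\,u_t .
\]
Let $t$ and $\theta_n$ tend to $\theta$, and let $\|q-p_{\theta_n}\|_*\to0$. The functions $\epsilon(q/p_t-1)u_t$ and $u_t-u_{\theta_n}$ tend to zero pointwise and are bounded by $C(1+x)$. After division by $(1+x)^2$ they tend to zero uniformly. Moreover, $\|p_t-p_{\theta_n}\|_*\le C|t-\theta_n|$ and $\sum_x(p_t-p_{\theta_n})u_t=(I+o(1))(t-\theta_n)$. Therefore
\begin{equation}\label{e:grad}
\partial_tD(q,t)=I(t-\theta_n)-\sum_xq\,u_{\theta_n}+o\big(|t-\theta_n|+\|q-p_{\theta_n}\|_*\big).
\end{equation}
By dominated convergence in the derivative, $D(q,t)-D(q,\theta)$ also tends to $D(p_\theta,t)$ uniformly on $\Theta$. This limit is continuous, and it is positive for $t\ne\theta$.

\emph{Step 3: the posterior.} By Step 1, it suffices to treat deterministic sequences with $\Delta_n\asymp d_n$ and $\|\hat p_n-p_{\theta_n}\|_*=O(r_n)$. Put $y=t-z_n$ and $Q_n(y)=D(\hat p_n,t)-D(\hat p_n,z_n)$. Fix a small $\eta>0$. By Step 2, there is a neighbourhood of $\theta$ in which, for large $n$,
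\begin{equation}\label{e:quad}
|Q_n(y)-Iy^2/2|\le\eta\,(y^2+r_n|y|),
\end{equation}
and outside which $Q_n$ is bounded below by a positive constant.

Any mode satisfies $\Delta_nQ_n(y)\le\log(\pi(t)/\pi(z_n))$. Hence it tends to $\theta$, so the right side is $o(1)$, and \eqref{e:quad} gives $y=o(r_n)$.

For the mean, pass to a subsequence along which $\Delta_nr_n^2$ is bounded or tends to infinity. In the first case, \eqref{e:quad} and dominated convergence show that the posterior density of $\Delta_n^{1/2}y$ converges to the normal density with variance $1/I$, in $L^1$ with weight $1+|\cdot|$. In the second case, $Q_n(y)\ge Iy^2/4$ in the neighbourhood whenever $|y|\ge\sqrt\eta\,r_n$. Integration over $|y|\le1/(\Delta_nr_n)$ shows that $\int e^{-\Delta_nQ_n}\pi\,dt\ge1/(C\Delta_nr_n)$. Thus the set $\{|y|\ge\sqrt\eta\,r_n\}$ has posterior mass $o(1)$ and contributes $o(r_n)$ to the mean of $|y|$. In both cases the mean is $z_n+o(r_n)$. This proves (i)--(iii).
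\end{proof}

\begin{proof}[Proof of Corollary \ref{c:bvm}]
By \eqref{e:cond}, there are deterministic $e_n=o(\sqrt{d_n})$ with $n=o(e_n)$ such that $P(\sum_{j<n}\sqrt{\sigma_j}>e_n\mid\mathcal S)\to0$. Apply Theorem \ref{t:exp} with $d_n/K$ and $K^2$ in place of $d_n$ and $K$, and let $K$ grow. This gives (iii), and also
\[
\Delta_n^{1/2}(\tilde\theta_n-\theta)=I^{-1}\Delta_n^{-1/2}M_n+o_P(1)\quad\text{on }\mathcal S.
\]
List the variables $X_{ji}$, $i\le N_j$, row after row, adding independent copies if the list is finite. Since $N_j$ is $\F_j$-measurable, the list consists of independent variables with law $p_\theta$. The variable $M_n$ is the sum of $u_\theta$ over its first $\sum_{j<n}\lfloor N_j\rfloor$ terms. On $\mathcal S$, this number divided by $d_n$ has a positive finite limit $W$.

Donsker's theorem remains valid under any probability measure that is absolutely continuous with respect to $P$ (\cite{Billingsley}, Theorem 16.3). Under $P(\cdot\mid\mathcal S)$, the rescaled partial sums therefore converge jointly with $W$ to a Brownian motion independent of $W$. Evaluating it at $W$ completes the proof.
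\end{proof}

\subsection{Proof of the robustness properties}

We first replace a nearly optimal Brownian coupling by a smooth one. For $g\in\N$, let $Q_1,\dots,Q_g$ be consecutive intervals that partition $\R$, each of $F$-mass $1/g$. Let $\iota(t)$ be the index of the interval containing $t$.

\begin{lem}\label{l:smooth}
For each $\eta>0$ there are $g\in\N$, $\eta_1>0$, points $\tau_0<\dots<\tau_d$, and functions $\chi_1,\dots,\chi_g$ on $\R^d$, bounded together with their derivatives of every order, with the following properties. Let $V_r=B(\tau_r)-B(\tau_{r-1})$, and let $\ell_r(t)$ be the length of $(\tau_{r-1},\tau_r]\cap(-\infty,t]$. Then
\[
\chi_i\ge-1+\eta_1,\qquad E\chi_i(V)=0,\qquad\sum_i\chi_i\equiv0,
\]
\[
\kappa:=\sum_{r=1}^d\int\ell_r(t)\,E[\partial_r\chi_{\iota(t)}(V)]\,F(dt)\ge w-\eta .
\]
\end{lem}

\begin{proof}
Take a coupling with $E[B(T)]>w-\eta/2$. Let $T'$ be drawn afresh from $F$ conditioned on $Q_{\iota(T)}$. Then $T'\sim F$ and $|F(T')-F(T)|\le1/g$, so $T'\to T$ in probability as $g\to\infty$. By \eqref{e:BT}, we can fix $g$ such that $E[B(T')]>w-\eta/2$.

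Put $\chi_i=gP(T\in Q_i\mid B)-1$. These variables are bounded, are at least $-1$, have mean zero and sum to zero. Moreover,
\begin{equation}\label{e:gain}
E[B(T')]=\int E[\chi_{\iota(t)}B(t)]\,F(dt).
\end{equation}
The right side is continuous in the $\chi_i$ for the $L^2$ norm. Replace each $\chi_i$ by its conditional expectation given finitely many increments $V$. Then apply the Ornstein--Uhlenbeck semigroup of $V$ for a short time, and multiply by $1-\eta_1$. These operations preserve the linear constraints and give the required smoothness and lower bound. They can be chosen to change \eqref{e:gain} by less than $\eta/2$.

Finally, Gaussian integration by parts gives
\[
E[\chi_i(V)B(t)]=\sum_r(\ell_r(t)-\ell_r(0))\,E[\partial_r\chi_i(V)].
\]
The terms with $\ell_r(0)$ cancel on integration against $F$, because $\sum_i\chi_i\equiv0$.
\end{proof}

We also recall the Hoeffding decomposition (see \cite{ES}). Let $X_1,X_2,\dots$ be independent with law $p$. A \emph{kernel} of order $k\geq1$ is a symmetric function $Y$ of $k$ variables that has mean zero in each of them. Put
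\[
U_l[Y]=\sum_{i_1<\dots<i_k\le l}Y(X_{i_1},\dots,X_{i_k}).
\]
This is a martingale in $l$. Given $X_l$, its increment at $l$ is a statistic of the same kind of order $k-1$. The inequalities of Burkholder and Minkowski and induction on $k$ therefore give, for $q\ge2$ and $0\le l<l'$,
\begin{equation}\label{e:U}
\|U_{l'}[Y]-U_l[Y]\|_q\le C_{k,q}\big((l'-l)\,l'^{\,k-1}\big)^{1/2}\|Y\|_q .
\end{equation}
A centred square-integrable function $\alpha$ of finitely many $X_i$ is an orthogonal sum $\sum_{J\neq\emptyset}\alpha_J$. The component $\alpha_J$ depends only on $(X_i)_{i\in J}$ and has mean zero in each of these variables. Regard the $\alpha_J$ with $J\subset\{1,\dots,l\}$ and $|J|=k$ as functions of $k$ variables, add them and symmetrize. Call the resulting kernel $\mm_l^k(\alpha)$. Conditioning on $H_l$ integrates out the $X_i$ with $i>l$ and averages over the permutations of the others. Hence
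\begin{equation}\label{e:H}
E[\alpha\mid H_l]=\sum_{k=1}^l\binom lk^{-1}U_l[\mm_l^k(\alpha)] .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:hide}]
We may assume that $\eta<w$. Put $c=\min(\beta,1-\beta)/2$ and $\rho=N^{c/8}$. For large $N$ we have $N^c\le\sigma\le N^{1-c}$. Fix an integer $k_0\ge2(b+1)/c$, let $q_0=4(2b+3)/c$, and take $q=2q_0$. Constants may depend on $b$, $\eta$ and $M$.

\emph{Step 1: reduction.} By (H1)(a), the mass of $\Pi$ outside $[N-\rho\sigma,N+\rho\sigma]$ is smaller than any power of $N$. Conditioning $\Pi$ on this interval changes its mean and standard deviation by $o(1)$. We therefore replace $\Pi$ by the conditioned law, and keep the notation $\Pi$, $N$, $\sigma$. Now $\Pi$ is supported on an integer interval $[l_0,l_1]$ with $l_0\ge N/2$. On this interval $s_l=(l-N)/\sigma$ satisfies $|s_l|\le2\rho$, and we have $N\delta\le(w-\eta/2)\sqrt\sigma$.

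It is enough to find $L$ with $d_{\rm TV}(H_L,H'_{L'})=O(N^{-b-1})$. Indeed, the frequencies determine the sample size, so the law of $L$ is then within $O(N^{-b-1})$ of the original control law. A maximal coupling makes it exact by changing $L$ on an event of that probability.

We shall draw $L$ with
\begin{equation}\label{e:rule}
P(L=l\mid X_1,X_2,\dots)=\Pi(l)(1+\alpha_l),\qquad\text{where }\sum_l\Pi(l)\alpha_l=0,\quad E\alpha_l=0 .
\end{equation}
Take as reference measure the law of the frequencies under $p$ with an independent sample size of law $\Pi$. On samples of size $l$, the law of $H_L$ has density $1+E[\alpha_l\mid H_l]$. The law of $H'_{L'}$ has density
\begin{equation}\label{e:target}
\prod_{i\le l}(1+\delta h(X_i))=1+\sum_{k=1}^lU_l[(\delta h)^{\otimes k}].
\end{equation}
In view of \eqref{e:H}, our aim is to obtain
\begin{equation}\label{e:aim}
\mm_l^k(\alpha_l)=\binom lk(\delta h)^{\otimes k}\qquad\text{for all }l\in[l_0,l_1]\text{ and }k\le k_0,
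\end{equation}
while keeping $\alpha_l\ge-1$ with high probability.

\emph{Step 2: the main term.} Apply Lemma \ref{l:smooth} with $\eta/4$. Let $K_r$ be the set of integers in $(N+\sigma\tau_{r-1},N+\sigma\tau_r]$, and put
\[
V_r^N=\sigma^{-1/2}\sum_{i\in K_r}h(X_i),\qquad
\xi_l=\chi_{\iota(s_l)}(V^N)-E\chi_{\iota(s_l)}(V^N),\qquad
\alpha_l^0=\xi_l-\sum_{l'}\Pi(l')\xi_{l'} .
\]
The variables $\alpha_l^0$ satisfy the two constraints in \eqref{e:rule}. By the central limit theorem, $V^N$ converges in law to $V$. By (H1)(b), the $\Pi$-mass of $\{l:s_l\in Q_i\}$ tends to $1/g$. Hence, as a function of $V^N$, $\alpha_l^0$ differs from $\chi_{\iota(s_l)}$ by $o(1)$, uniformly and together with its derivatives. In particular, $\alpha_l^0\ge-1+\eta_1/2$ for large $N$.

The component $(\alpha_l^0)_J$ vanishes unless $J$ lies in $\bigcup_rK_r$, a set of at most $C\sigma$ indices. For $|J|=k$, it is the expectation of a $k$-fold mixed difference of $\alpha_l^0$, in which each $X_i$, $i\in J$, is replaced by $x_i$. Since the derivatives are bounded, it is at most $C\sigma^{-k/2}\prod_{i\in J}(1+|h(x_i)|)$ in modulus. Summing over $J$ gives
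\begin{equation}\label{e:kb}
\|\mm_l^k(\alpha_l^0)\|_{q_0}\le C\sigma^{k/2},\qquad k\le k_0 .
\end{equation}
For $i\in K_r$, Taylor's formula and $E[h(X_i)\,\partial_r\alpha_l^0]=O(\sigma^{-1/2})$ give the more precise estimate
\[
(\alpha_l^0)_{\{i\}}(x)=\sigma^{-1/2}h(x)\,E[\partial_r\alpha_l^0]+O\big((1+h(x)^2)/\sigma\big).
\]
The number of $i\in K_r$ with $i\le l$ is $\sigma\ell_r(s_l)+O(1)$. Therefore
\begin{equation}\label{e:first}
\sum_l\Pi(l)\,\mm_l^1(\alpha_l^0)=\kappa_N\sqrt\sigma\,h+O(1+h^2),\qquad\text{where }\kappa_N\to\kappa\ge w-\eta/4 .
\end{equation}

Let $\vartheta=N\delta/(\kappa_N\sqrt\sigma)$, which lies in $[0,1]$ for large $N$. Define the residual kernels
\[
R_l^k=\binom lk(\delta h)^{\otimes k}-\vartheta\,\mm_l^k(\alpha_l^0),\qquad\bar R^k=\sum_l\Pi(l)R_l^k .
\]
Since $l\delta\le C\sqrt\sigma$, \eqref{e:kb} and \eqref{e:first} yield
\begin{equation}\label{e:res}
\|R_l^k\|_{q_0}\le C\sigma^{k/2}\quad(k\le k_0),\qquad\|\bar R^1\|_{q_0}\le C .
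\end{equation}
The second bound is the only place where the sharp constant is needed.

\emph{Step 3: exact removal of the residuals.} Fix $k\le k_0$, and put
\[
c_k(l)=\binom lk-\binom{l_0}k,\qquad\Gamma_k=\sum_l\Pi(l)s_lc_k(l).
\]
We have $0\le c_k(l)\le C\rho\sigma N^{k-1}$. The function $c_k(l)-l\binom{l_0}{k-1}$ is nondecreasing for $l\ge l_0$, so its covariance with $l$ is nonnegative. Thus $\Gamma_k\ge\sigma\binom{l_0}{k-1}\ge\sigma N^{k-1}/C$. Define the kernels
\[
Y^k=\bar R^k/\Gamma_k,\qquad W_l^k=R_l^k-s_lc_k(l)Y^k,
\]
and the corrections
\[
\gamma_l^k=\binom{l_0}k^{-1}U_{l_0}[W_l^k]+s_l\big(U_{l_1}[Y^k]-U_{l_0}[Y^k]\big).
\]
Since $\sum_l\Pi(l)W_l^k=0$ and $\sum_l\Pi(l)s_l=0$, the corrections satisfy the two constraints in \eqref{e:rule}. The variable $\gamma_l^k$ has components of order $k$ only. There are $c_k(l)$ subsets of size $k$ of $\{1,\dots,l\}$ that are not contained in $\{1,\dots,l_0\}$. Hence
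\[
\mm_l^k(\gamma_l^k)=W_l^k+s_lc_k(l)Y^k=R_l^k .
\]
It follows that $\alpha_l=\vartheta\alpha_l^0+\sum_{k\le k_0}\gamma_l^k$ satisfies \eqref{e:aim} exactly.

The corrections are small. By \eqref{e:res}, $\|W_l^k\|_{q_0}\le C\rho^2\sigma^{k/2}$. Then \eqref{e:U} gives
\[
\|\gamma_l^k\|_{q_0}\le C\rho^2\Big(\frac\sigma N\Big)^{k/2}+C\rho^{3/2}\frac{\|\bar R^k\|_{q_0}}{(\sigma N^{k-1})^{1/2}} .
\]
The last fraction is at most $C\sigma^{-1/2}$ for $k=1$, and at most $C(\sigma/N)^{(k-1)/2}$ for $k\ge2$. In all cases $\|\gamma_l^k\|_{q_0}\le CN^{-c/4}$. By Markov's inequality and a union bound over $l$, the event
\[
\mathcal B=\Big\{\max_l\Big|\sum_{k\le k_0}\gamma_l^k\Big|>\eta_1/2\Big\}
\]
has probability at most $CN^{1-q_0c/4}=CN^{-2b-2}$. Off $\mathcal B$, formula \eqref{e:rule} defines a probability law. On $\mathcal B$, draw $L$ from $\Pi$ instead. As $\|\alpha_l\|_2\le C$, this changes the law of $H_L$ by at most $CP(\mathcal B)^{1/2}=O(N^{-b-1})$.

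\emph{Step 4: high orders.} By \eqref{e:aim}, the expansions \eqref{e:H} and \eqref{e:target} differ only in their terms of order $k>k_0$. In \eqref{e:H}, these come from $\vartheta\alpha_l^0$, which depends on $n_0\le C\sigma$ variables. We use the Cauchy--Schwarz inequality, as in the bound for maximal correlations in \cite{DKS}. The squared $L^2$ norm of these terms is at most
\[
\sum_{k>k_0}\frac{\binom{n_0}k}{\binom lk}\sum_{|J|=k}\|(\alpha_l^0)_J\|_2^2\le\Big(\frac{n_0}l\Big)^{k_0}\|\alpha_l^0\|_2^2\le C\Big(\frac\sigma N\Big)^{k_0}.
\]
In \eqref{e:target}, the corresponding squared norm is $\sum_{k>k_0}\binom lk\delta^{2k}\le C(\sigma/N)^{k_0}$, because $l\delta^2\le C\sigma/N$. The two densities therefore differ in $L^1$ by at most $CN^{-ck_0/2}=O(N^{-b-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ind}]
By (H2), $|p_{t'}/p_t-1|\le C|t-t'|(1+x)e^{C|t-t'|(1+x)}$. Thus, for each fixed $q$, as $t,t'\to\theta$,
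\begin{equation}\label{e:lr}
\|p_{t'}/p_t-1\|_{L^2(p_t)}=(\sqrt I+o(1))|t-t'|,\qquad\|p_{t'}/p_t-1\|_{L^q(p_t)}\le C_q|t-t'| .
\end{equation}
Choose $b$ with $n\nu_n^{-cb}\to0$. If $\nu_n^c\le N_j\le\nu_n$, then for large $n$
\[
N_j\|p_\theta/p_{t_n}-1\|_{L^2(p_{t_n})}\le(w-\eta+o(1))\sqrt s\,N_j^{\beta/2}\le(w-\eta/2)\sqrt{\sigma_j}.
\]
In such generations, use the control of Theorem \ref{t:hide} with $p=p_{t_n}$ and $p'=p_\theta$. In all others, use the independent control.

Stop the observation before the first generation $j$ at which $N_0,\dots,N_j$ violate one of the inequalities that define $\mathcal E_n$. This does not affect probabilities of subsets of $\mathcal E_n$. Consider the auxiliary process with independent control whose offspring law is $p_{t_n}$ when $N_j<\nu_n^c$, and $p_\theta$ otherwise. Coupling generation by generation shows that its stopped sample is within $n\nu_n^{-cb}$ of ours in total variation.

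By the chain rule and \eqref{e:lr}, the Kullback--Leibler divergence of the stopped sample under $P_\theta^{\rm ind}$ from the auxiliary one is at most
\[
\nu_n^{1+c}\,C|t_n-\theta|^2\le C\nu_n^{c+\beta-1}\to0 .
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:minimax}]
(i) Take $0<c<\min(a,1-\beta)$ and $\nu_n=(1+\eta)\nu n^a$. On $\mathcal P_n$, at most $C\nu_n^{c/a}$ generations have $N_j<\nu_n^c$. So $\mathcal P_n\subset\mathcal E_n$ for large $n$. For small $\eta$, Theorem \ref{t:ind} applies to both $t_n^\pm=\theta\pm x\delta_n$, and gives laws $P_n^\pm$ with
\[
P_n^-(\tilde\theta_n\ge\theta,\ \mathcal P_n)+P_n^+(\tilde\theta_n<\theta,\ \mathcal P_n)=P_\theta^{\rm ind}(\mathcal P_n)+o(1).
\]
Each term on the left is at most $R_n(\tilde\theta_n,x)$.

(ii) Let $n'=n/\log n$. For the first set of weights, we have uniformly on $\mathcal P_n$
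\[
\sum_j\omega_jN_j\sim n'\nu n^a,\qquad\sum_j\omega_j\sqrt{\sigma_j}\sim n'\sqrt s\,(\nu n^a)^{\beta/2}.
\]
We can thus choose $d_n$ and $e_n$ such that $\mathcal P_n\subset\mathcal G_n$ and $we_n/(\sqrt Id_n)\sim\delta_n$. Since $a(1-\beta)<1$, we have $d_n^{-1/2}=o(\delta_n)$. Theorem \ref{t:exp}(i) holds along every sequence of parameters and controls, and gives the claim. For unit weights, the two sums are asymptotic to $n\nu n^a/(1+a)$ and $n\sqrt s\,(\nu n^a)^{\beta/2}/(1+a\beta/2)$, and the same argument applies.

(iii) Here $N_j$ and $\sigma_j$ are deterministic. Put $\delta=x\delta_n$ and $b_j=\delta_n(n/j)^{a(1-\beta/2)}$, with $b_0=\infty$. Then $b_j\sim w\sqrt{\sigma_j}/(N_j\sqrt I)$ as $j\to\infty$, and $\omega_j=(\delta-b_j)_+/\delta$. Convergence of Riemann sums gives
\[
I\sum_{j<n}N_j(\delta-b_j)_+^2\to\Psi(x)^2 .
\]

For the upper bound, apply Theorem \ref{t:exp}(i) with $d_n=\sum_j\omega_jN_j$ and $e_n=\sum_j\omega_j\sqrt{\sigma_j}$, for which $r_n=O(\delta)$. By Lyapunov's theorem, $M_n/(I\sum_j\omega_j^2N_j)^{1/2}$ is asymptotically standard normal. The bias term is at most $d_n^{-1}\sum_j\omega_jN_jb_j+o(\delta)$. So each of the two error probabilities is at most
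\[
\Phi\bigg(-\frac{I\sum_j\omega_jN_j(\delta-b_j)}{(I\sum_j\omega_j^2N_j)^{1/2}}\bigg)+o(1)=\Phi(-\Psi(x))+o(1).
\]

For the lower bound, fix $0<\eta<1$ and $0<c<a$. Put $\zeta_j=(\delta-(1-\eta)b_j)_+$ if $N_j\ge n^c$, and $\zeta_j=\delta$ otherwise. By Theorem \ref{t:hide} and \eqref{e:lr}, a process with parameter $\theta\pm\delta$ can imitate, with total error $o(1)$, the process with independent control that has parameter $\theta\pm\zeta_j$ in generation $j$.

The generations with $N_j<n^c$ contribute $O(n^{c+c/a-1-a})=o(1)$ to $\sum_jN_j\zeta_j^2$. Hence $I\sum_j\phi_j\zeta_j^2$ converges in probability to a constant $\Psi_\eta^2$, and $\Psi_\eta\to\Psi(x)$ as $\eta\to0$. Given the $\phi_j$, the two imitated processes consist of independent observations. The family is differentiable in quadratic mean by (H2), and $\max_j\zeta_j\to0$. Their log-likelihood ratio is therefore asymptotically normal with variance $4\Psi_\eta^2$ and mean $\pm2\Psi_\eta^2$. By the Neyman--Pearson lemma, the two error probabilities of any test add up to at least $2\Phi(-\Psi_\eta)-o(1)$. Apply this to the test $\{\tilde\theta_n\ge\theta\}$, and let $\eta\to0$.
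\end{proof}

\end{document}
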